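\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Supp}{\mathcal{S}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\title{A short proof for the game of arrivals at a two queue network:\\ reduction to one queue with a rate cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two classes of fluid users with linear costs choose when to arrive at two first-come-first-served queues in tandem. One class visits both queues and the other visits only one. Bandyopadhyay and Juneja proved that the equilibrium is unique when the classes have different cost preferences. It takes four forms when the classes share the first queue and that queue is the faster one, and eight forms when they share the second. We give a short, self-contained proof that treats both networks together. In equilibrium, the queue used by only one class acts as a cap on the rate at which that class enters the shared queue. The resulting one-queue problem has an explicit solution, and the twelve forms are instances of two formulas. The same reduction gives all equilibria when the preferences are equal.
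\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation:} At a single fluid queue with linear costs, equilibrium arrivals are easy to describe: the classes come one after another, each at a constant rate \cite{JJS}. Bandyopadhyay and Juneja \cite{BJ} showed that a second queue changes this when the classes follow different routes. The classes may overlap, change their rates, or stop and restart. Their proof for unequal preferences uses about thirty lemmas. For each network they determine the shape of the supports, list the possible orders of the endpoints, solve a linear system for each order, and check the resulting candidates against deviations. Our aim is to obtain the same theorem from one argument.

\head{Problem description:} The two networks of \cite{BJ} are the Heterogeneous Departure System (HDS), where the classes share the first queue, and the Heterogeneous Arrival System (HAS), where they share the second. In both, a \emph{short} class visits only the \emph{shared} queue, and a \emph{long} class also visits a \emph{private} queue. We keep the assumptions of \cite{BJ}. In particular, arrival profiles have no singular continuous part, and the first queue of HDS is faster than the second.

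\head{Brief overview of results:} For unequal preferences we prove existence, uniqueness and the closed form of the equilibrium in both networks. These are Theorems 3.1, 3.2 and 4.1--4.3 of \cite{BJ}.\footnote{The numbering varies between versions of \cite{BJ}. We use the version in which Theorems 3.1 and 4.1 are the summary statements.} The proof has three steps.
\textbf{1)} We fix the two equilibrium costs and leave the masses free. Both networks then become the same one-queue problem, in which the long class has a rate cap and the short class is a reflecting barrier. This is an equivalence, so no candidate has to be checked against deviations later.
\textbf{2)} The barrier is convex. This gives the one-queue problem a single, explicit solution.
\textbf{3)} We read off the masses and solve for the costs.
The twelve regimes play no part in the proof and appear only when the final formulas are evaluated. A short addition gives the equal preference results, Theorems 3.3, 4.4 and 4.5 of \cite{BJ}.

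\head{Related literature:} The model and the equilibria are due to \cite{BJ}, whose proof is the only earlier one we know of. The single-queue fluid game was solved by Jain, Juneja and Shimkin \cite{JJS}. Honnappa and Jain \cite{HJ} reduced tandem queues to a single queue when all users follow the same route.

Several of our tools come from work on the morning commute. Kuwahara \cite{Kuw} studied two bottlenecks in tandem when some commuters pass only one. Arnott, de Palma and Lindsey \cite{ADL} studied the metering effect of an upstream bottleneck. Describing a multi-class queue by an upper envelope of iso-cost curves is classical; see Newell \cite{New} and Lindsey \cite{Lin}. Constructing an equilibrium for a given cost and then adjusting the cost to fit the mass is also a known device; see, for example, Bressan and Han \cite{BH}. Complementarity between delay and spare capacity underlies the corridor analyses in \cite{AWH,FASS,SAS}. The last two derive closed-form equilibria from system optima, under conditions on the schedule costs. The reflection map is Skorokhod's \cite{Sko}; see \cite[Chapter 6]{CY} for its use in queues. What we add is the common reduction of HDS and HAS and its solution. Our proofs do not rely on any equilibrium result from these works.

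\head{Outline of the paper:} Section \ref{sec:prelim} sets up the model. Section \ref{sec:main} states two structural lemmas and derives the theorems from them. Section \ref{sec:concl} concludes, and Appendix \ref{app} proves the two lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fluid Model}

Class $i\in\{1,2\}$ has mass $\Lambda^{(i)}>0$ and preference $\gamma^{(i)}\in(0,1)$. Its arrival profile $F^{(i)}$ is the distribution function of a measure of mass $\Lambda^{(i)}$ on $\mathbb{R}$ with no singular continuous part. We identify such functions with their measures. We write $\Supp(F)$ for the support of $F$, and $f_*F$ for its image under a map $f$.

Queue $j\in\{1,2\}$ opens at time $0$ and serves at rate $\mu_j$ in order of arrival. Simultaneous arrivals are put in uniformly random order. In HDS, class 1 visits queue 1 only, and class 2 visits queue 1 and then queue 2. There we assume $\mu_1>\mu_2$, since otherwise nobody waits at queue 2. In HAS, class 1 visits queue 1 and then queue 2, and class 2 visits queue 2 only.

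The following notation lets us treat the networks together.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & short class $S$ & long class $L$ & shared rate $\mu$ & private rate $\nu$ & cap $\rho$ & start $\sigma$\\
\midrule
HDS & 1 & 2 & $\mu_1$ & $\mu_2$ & $\gamma^{(2)}\mu_2/\mu_1$ & $-\infty$\\
HAS & 2 & 1 & $\mu_2$ & $\mu_1$ & $\mu_1/\mu_2$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
We also put
\[
p=\gamma^{(S)},\quad q=\gamma^{(L)},\quad x=\frac{\Lambda^{(S)}}{\mu},\quad y=\frac{\Lambda^{(L)}}{\mu},\quad m=\min\{\rho,p\},\quad n=\min\{\rho,q\}.
\]
Note that $\rho<q$ in HDS.

\subsection{Waiting and Departure Times}

Call a function on $\mathbb{R}$ \emph{cumulative} if it is non-decreasing, locally absolutely continuous, and tends to $0$ at $-\infty$. Statements about derivatives hold almost everywhere. We often use the following comparison principle for a locally absolutely continuous $f$ and $t_0\ge-\infty$:
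\begin{equation}\tag{C}\label{C}
\text{if } f(t_0)\le0 \text{ and } f'\le0 \text{ on } \{t>t_0: f(t)>0\}, \text{ then } f\le 0 \text{ after } t_0 .
\end{equation}
It follows by integrating $f'$ from the left end of a component of that set.

Let $B$ be cumulative, and let $g$ be non-decreasing and locally absolutely continuous with $g(-\infty)\le0$. The \emph{reflection} of $B$ at the barrier $g$ is
\[
\R(B,g)(t)=B(t)+\sup_{s\le t}\,(g(s)-B(s))^+ .
\]

\begin{lemma}[Skorokhod]\label{lem:sk}
$\R(B,g)$ is the only function $f\ge g$ for which $f-B$ is cumulative and locally constant on $\{f>g\}$.
\end{lemma}
\begin{proof}
The formula shows that $\R(B,g)$ has these properties. If $f_1$ and $f_2$ both have them, then $f_1'=B'\le f_2'$ on $\{f_1>f_2\}$. So $f_1\le f_2$ by \eqref{C}, and symmetry gives equality.
\end{proof}

Consider a queue with rate $c$ and cumulative input $A$. A user who joins at time $t$ leaves at time $\tau(t)$, where $\tau=\R(A/c,\id)$. The idle time is $I=\tau-A/c$, the queue length is $Q(t)=c(\tau(t)-t^+)$, and the output is $D(t)=A(t)-Q(t)=c(t^+-I(t))$. Since $I$ vanishes up to time $0$ and is constant on each interval $[t,\tau(t)]$,
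\begin{equation}\label{eq:queue}
\begin{gathered}
D\circ\tau=A,\qquad D=\tau_*A,\qquad D=0\text{ on }(-\infty,0],\\
D'\le c,\ \text{ with equality on }\{t>0:\tau(t)>t\}.
\end{gathered}
\end{equation}

Let $\tau_j$ be the departure map of queue $j$. The long class reaches queue 2 with profile $(\tau_1)_*F^{(L)}$ and leaves the network according to $\tau^{(L)}=\tau_2\circ\tau_1$. The map $\tau^{(S)}$ of the short class is the departure map of the shared queue. If a profile has jumps, $\tau^{(i)}(t)$ denotes the expected departure time.

\subsection{Solution Concept}

A class $i$ user puts weight $\gamma^{(i)}$ on her waiting time and weight $1-\gamma^{(i)}$ on her departure time. Arriving at $t$ therefore costs her $C^{(i)}(t)=\tau^{(i)}(t)-\gamma^{(i)}t$.

\begin{definition}
A pair $\{F^{(1)},F^{(2)}\}$ is an \emph{Equilibrium Arrival Profile} (EAP) if, for each $i$, every point of $\Supp(F^{(i)})$ minimizes $C^{(i)}$ over $\mathbb{R}$.
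\end{definition}

An EAP has no jumps, by the usual argument \cite{JJS,BJ}. Suppose a mass $\varepsilon>0$ of one class arrives at $t$ and starts leaving the network at time $d$. Its mean departure time is at least $d+\varepsilon/(2\max\{\mu_1,\mu_2\})$. A user of that class who arrives at $t-\delta$ stays ahead of this mass and leaves by time $d$. For small $\delta$ she pays strictly less.

We may thus take both profiles to be absolutely continuous. The equilibrium costs are positive, because $C^{(i)}(t)\ge t^+-\gamma^{(i)}t>0$ for $t\neq0$. Write them as $(1-p)T_S$ and $(1-q)T_L$, and define the \emph{iso-cost lines}
\[
\ell_S(t)=T_S+p\,(t-T_S),\qquad \ell_L(t)=T_L+q\,(t-T_L).
\]
Then a pair of profiles is an EAP if and only if, for some $T_S,T_L>0$ and both $i\in\{S,L\}$,
\begin{equation}\tag{E$_i$}
\tau^{(i)}\ge\ell_i\ \text{ on }\mathbb{R},\qquad\text{with equality on }\Supp(F^{(i)}).
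\end{equation}

\section{Heterogeneous Departure and Arrival Systems}\label{sec:main}

\subsection{Unequal Preferences: $\gamma^{(1)}\neq\gamma^{(2)}$}

We first state the main result briefly. Theorem \ref{thm:main} gives the closed form.

\begin{theorem}[\cite{BJ}]\label{thm:brief}
Let $\gamma^{(1)}\ne\gamma^{(2)}$. Then HDS with $\mu_1>\mu_2$ has exactly one EAP, and so does HAS. Depending on the parameters, it takes one of four forms in HDS and one of eight forms in HAS, listed in Table \ref{tab}.
\end{theorem}

\head{Structural properties of EAP.} Fix $T_S,T_L>0$, and for now allow the classes any masses, including zero. Define the barrier
\[
g(t)=\max\{0,\ t,\ \ell_S(t)\}.
\]
It is convex. It equals $\ell_S(t)^+$ for $t\le T_S$ and equals $t$ for $t\ge T_S$.

\begin{definition}[Capped queue]
A pair $(u,Y)$, with $Y$ cumulative, \emph{solves the capped queue} if
\begin{itemize}
\item[(R1)] $u=\R(Y,g)$, and
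\item[(R2)] $Y(t)=0$ for $t\le\sigma$, while after $\sigma$ we have $Y'\le\rho$, with $Y'=\rho$ on $\{u<\ell_L\}$ and $Y'=0$ on $\{u>\ell_L\}$.
\end{itemize}
\end{definition}
Since $u(t)\ge t^+$, such a $Y$ has compact support.

\begin{lemma}[\textbf{Reduction}]\label{lem:red}
The absolutely continuous profiles that satisfy \textup{(E$_S$)} and \textup{(E$_L$)} are exactly those of the form
\[
F^{(S)}(t)=\mu\,(u-Y)(\min\{t,T_S\}),\qquad
F^{(L)}=\begin{cases}\mu Y&\text{in HDS},\\ \mu\,\varphi_*Y&\text{in HAS},\end{cases}
\]
where $(u,Y)$ solves the capped queue and $\varphi=\ell_L^{-1}\circ u$. The departure map of the shared queue is then $u$, and the long class enters that queue with profile $\mu Y$.
\end{lemma}

\noindent\textbf{Intuition behind the reduction:} Idle time keeps $u(t)$ from falling below $t$, and short class arrivals keep it from falling below $\ell_S(t)$. Together they reflect $Y$ at $g$. Where $u>\ell_L$, the shared queue alone is too expensive for the long class. Where $u<\ell_L$, the difference must be made up by a wait at the private queue, and a busy private queue fixes the rate at $\rho$. The proof is in Appendix \ref{app:red}.

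\medskip
Now assume that $\ell_S$ and $\ell_L$ are distinct lines, as they are when $p\neq q$. Let
\[
J=\{t\ge\sigma:\ \ell_L(t)\ge g(t)\}.
\]
The function $\ell_L-g$ is concave, is negative near $\pm\infty$, and vanishes on no interval. So $J$ is either empty or a compact interval $[a,b]$, and in the second case
\begin{equation}\label{eq:J}
\ell_L>g\text{ on }(a,b),\qquad b\le g(b)=\ell_L(b)\le T_L,\qquad \ell_L(a)=g(a)\text{ if }a>\sigma .
\end{equation}

\begin{lemma}[\textbf{Solution of the capped queue}]\label{lem:sol}
If $\ell_S\ne\ell_L$, the capped queue has exactly one solution. Outside $J$ it has $Y'=0$ and $u=g$. On $J$,
\begin{equation}\label{eq:sol}
Y(t)=\min\{\rho(t-a),\ \ell_L(t)-g(a)\},\qquad u(t)=\max\{g(t),\ g(a)+Y(t)\}.
\end{equation}
\end{lemma}

In words, the long class enters at the full rate $\rho$ from time $a$, and slows to rate $q$ if $u$ catches up with $\ell_L$. The proof is in Appendix \ref{app:sol}.

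We now read off the normalized masses $x=(u-Y)(T_S)$ and $y=Y(\infty)$ of this solution. If $J$ is empty, then $y=0$. Otherwise \eqref{eq:J} and \eqref{eq:sol} give
\begin{equation}\label{eq:y}
y=\min\{\rho(b-a),\ g(b)-g(a)\}\ \ge\ n(b-a),\qquad\text{with equality if }a>\sigma .
\end{equation}
For $t\in J$ with $t\le T_S$, we have $g(t)=\ell_S(t)^+\le\ell_L(t)$, so
\begin{equation}\label{eq:X}
(u-Y)(t)=\max\{g(t)-\rho(t-a),\ g(a)\}=\big(\ell_S(t)-m(t-a)\big)^+ .
\end{equation}
If $T_L\le T_S$, then $Y(T_S)=y$ and $u(T_S)=T_S$. If $T_L\ge T_S$, then $T_S$ and $T_L$ both lie in $J$, so $a\le T_S\le b=T_L$. Hence
\begin{equation}\label{eq:x}
x=\begin{cases}T_S-y&\text{if }T_L\le T_S,\\ \big((1-m)T_S+ma\big)^+&\text{if }T_L\ge T_S.\end{cases}
\end{equation}

\head{Specification of the EAP.} We return to prescribed masses $x,y>0$. Put
\[
\lambda=\frac{1-q}{1-p},\qquad h=\begin{cases}qy/\rho&\text{in HDS},\\ y/m&\text{in HAS}.\end{cases}
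\]

\begin{theorem}\label{thm:main}
Let $p\ne q$, and in HDS let $\mu_1>\mu_2$. There is exactly one EAP. Its parameters $T_S$, $T_L$ and $J=[a,b]$ are as follows.
\begin{itemize}
\item[\textup{\textbf{(A)}}] If $q>p$ or $h\ge x+y$, then
\begin{gather*}
a=\max\Big\{\sigma,\ -\frac{(1-q)y}{n},\ x-\frac{\lambda(1-m)y}{n}\Big\},\\
b=T_L=\max\Big\{a+\frac y\rho,\ x+y\Big\},\qquad T_S=\frac{x-ma}{1-m}.
\end{gather*}
\item[\textup{\textbf{(B)}}] If $q<p$ and $h<x+y$, then $T_S=x+y$ and $a=b-y/m$. Here $\ell_S(b)=h$ in HDS and $b=h$ in HAS. The value $T_L$ is fixed by $\ell_L(b)=\ell_S(b)$.
\end{itemize}
In both cases the users arrive as follows, where $|\cdot|$ denotes length.
\begin{itemize}
\item[\textup{\textbf{1.}}] $F^{(S)}(t)=\mu\big(\ell_S(t)-m\,|J\cap(-\infty,t]|\big)^+$ for $t\le T_S$, and $F^{(S)}$ is constant after $T_S$.
\item[\textup{\textbf{2.}}] In HDS, the long class arrives on $[a,b]$ at rate $\mu\rho$.
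\item[\textup{\textbf{3.}}] In HAS, the long class arrives on $[\ell_L^{-1}(\ell_S(a)),\,b]$. If $b\le x+y$, its rate is $\mu qm/p$ throughout, and queue 2 first empties at $T=x+y$. If $b>x+y$, queue 2 first empties at $T=(x-\rho a)/(1-\rho)$, and the rate is $\mu qm/p$ before $\ell_L^{-1}(T)$ and $\mu q\rho$ after it.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:red} and \ref{lem:sol}, EAPs correspond one-to-one to the pairs $(T_S,T_L)$ for which \eqref{eq:y} and \eqref{eq:x} give the prescribed masses.

\head{Existence:} Regard $x$ and $y$ as functions of $(T_S,T_L)$. The set $J$ is defined by $t\ge\sigma$, $\ell_L(t)\ge0$, $\ell_L(t)\ge t$ and $\ell_L(t)\ge\ell_S(t)$. Since $p\ne q$, each of the last three is an upper or a lower bound on $t$ that is linear in $(T_S,T_L)$. Take $a$ to be the largest lower bound and $b$ the smallest upper bound. Whether or not $J$ is empty, $y$ is then the positive part of the minimum in \eqref{eq:y}. So $y$ is continuous and homogeneous of degree one, and by \eqref{eq:x} so is $x$.

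If $T_L\le T_S$, then $x+y=T_S$ and $y\le T_L$. If $T_L>T_S$, then $x\le T_S$ and $y\ge n(T_L-T_S)$. Thus $x+y>0$, and $y/(x+y)$ tends to $0$ as $T_L/T_S\to0$ and to $1$ as $T_L/T_S\to\infty$. By the intermediate value theorem and scaling, every pair of positive masses occurs.

\head{Uniqueness:} Let $(T_S,T_L)$ give the masses $x,y>0$. In particular $a<b$.

We first show that $T_L\ge T_S$ implies the formulas in (A). In this case $b=g(b)=T_L$, and \eqref{eq:x} gives the formula for $T_S$. The non-decreasing function $u-Y$ takes the values $g(a)$, $x$, $b-y$ at the times $a\le T_S\le b$. So $y\le b-x\le b-g(a)$, and \eqref{eq:y} becomes $y=\min\{\rho(b-a),\,b-x\}$. This is the formula for $b$. Finally, $T_S-a=(x-a)/(1-m)$, so
\[
\max\Big\{-a,\ \frac{(1-p)(x-a)}{1-m}\Big\}=g(a)-a\ \le\ \ell_L(a)-a=(1-q)(b-a)\ \le\ \frac{(1-q)y}{n}.
\]
By \eqref{eq:J} and \eqref{eq:y}, equality holds throughout if $a>\sigma$. This is the formula for $a$.

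Suppose $q>p$. The inequality $\ell_L(a)\ge\ell_S(a)$ reads $(1-q)(T_L-a)\ge(1-p)(T_S-a)$. As $T_L>a$, it forces $T_L>T_S$. So the formulas in (A) hold.

Suppose $q<p$. Then $\ell_L(a)$ exceeds both $\ell_S(a)$ and $a$, so \eqref{eq:J} leaves only $a=\sigma$ or $\ell_L(a)=0$. We apply \eqref{eq:y}.
\begin{itemize}
\item In HDS, $\ell_L(a)=0$ and $y=\rho(b-a)$. Hence $h=\ell_L(b)=g(b)$.
\item In HAS, $a=0$ and $y=\min\{\rho b,\ g(b)-\ell_S(0)\}$. Hence $h\ge b$, with equality if $b\le T_S$.
\end{itemize}
If $T_L\ge T_S$, it follows that $h\ge T_L\ge x+y$. If $T_L<T_S$, it follows that $h\le T_L<T_S=x+y$. So the masses decide which alternative holds. In the second, $0<\ell_L(b)=g(b)$ and $b<T_S$ give $g(b)=\ell_S(b)$. The two items above are then the formulas in (B), since $m=\rho$ in HDS when $q<p$.

In every case the masses determine $(T_S,T_L)$, and hence the EAP.

\head{Getting the arrival rates:} Item 1 follows from \eqref{eq:X} on $J$ and from $u=g$ elsewhere. Times in $(b,T_S]$ occur only in case (B), where $y=m|J|$. Item 2 follows from \eqref{eq:sol}, because $\rho<q$ in HDS.

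In HAS we have $0\le a\le T_S$, so $g(a)=\ell_S(a)$. The profile $\mu\varphi_*Y$ is supported on $[\varphi(a),\varphi(b)]=[\ell_L^{-1}(\ell_S(a)),b]$, and its density at $\varphi(t)$ is $\mu qY'(t)/u'(t)$. On $J$, formula \eqref{eq:sol} gives
\[
Y'=\rho,\ \ u=g\quad\text{if }\rho<p;\qquad\qquad u(t)=\max\{t,\ \ell_S(a)+Y(t)\}\quad\text{if }\rho\ge p .
\]
So $Y'/u'=m/p$ where $u(t)>t$. Where $u(t)=t<b$ we have $u<\ell_L$, so $Y'/u'=\rho$.

It remains to locate these two sets. In case (B), $u(t)>t$ until $T_S=x+y>b$. In case (A), the display and \eqref{eq:x} show that, on $J$, we have $u(t)>t$ exactly when $x+Y(t)-t>0$. This concave function is positive at $a$ and equals $x+y-b$ at $b$. If $b=x+y$, it is positive on $[a,b)$. If $b>x+y$, then $y=\rho(b-a)$, so $Y(t)=\rho(t-a)$ on $J$, and the sign changes at $(x-\rho a)/(1-\rho)$. This proves item 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:brief}]
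Existence and uniqueness are part of Theorem \ref{thm:main}. Recording which term attains each minimum and maximum in its formulas gives Table \ref{tab}.
\end{proof}

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.55}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llclll}
\toprule
Case in \cite{BJ} & Condition, with $r=x/y$ & & $a$ & $b$ & $T_S$\\
\midrule
\multicolumn{6}{l}{\emph{HDS}}\\
1 & $\rho\ge p$ & A & $x-\frac{1-q}{\rho}y$ & $x+\frac q\rho y$ & $x+\frac{\lambda p}{\rho}y$\\
2a & $\rho<p<q$, \ $r\ge\lambda(\frac p\rho-1)$ & A & $x-\lambda(\frac1\rho-1)y$ & $a+\frac y\rho$ & $x+\lambda y$\\
2b, 3b & $\rho<p$, \ $r<\min\{\lambda(\frac p\rho-1),\frac q\rho-1\}$ & A & $-\frac{1-q}{\rho}y$ & $\frac q\rho y$ & $\frac{x+(1-q)y}{1-\rho}$\\
3a & $q<p$, \ $r\ge\frac q\rho-1$ & B & $b-\frac y\rho$ & $\frac{h-(1-p)(x+y)}{p}$ & $x+y$\\
\midrule
\multicolumn{6}{l}{\emph{HAS with $\rho<p$, that is, $\mu_1<\mu_2\gamma^{(2)}$}}\\
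1a, 2a & $r\le\min\{\lambda,1\}(\frac1\rho-1)$ & A & $0$ & $\frac y\rho$ & $\frac{x}{1-\rho}$\\
1b & $q>p$, \ $r>\lambda(\frac1\rho-1)$ & A & $x-\lambda(\frac1\rho-1)y$ & $a+\frac y\rho$ & $x+\lambda y$\\
2b & $q<p$, \ $r>\frac1\rho-1$ & B & $0$ & $\frac y\rho$ & $x+y$\\
\midrule
\multicolumn{6}{l}{\emph{HAS with $\rho\ge p$, that is, $\mu_1\ge\mu_2\gamma^{(2)}$}}\\
1a, 2a, 3a & $q>\rho$, $r\le\frac{1-q}{\rho}$; \ or \ $q\le\rho$, $r<\frac1\rho-1$ & A & $0$ & $\frac y\rho$ & $\frac{x}{1-p}$\\
1b & $q>\rho$, \ $r>\frac{1-q}{\rho}$ & A & $x-\frac{1-q}{\rho}y$ & $x+\frac q\rho y$ & $x+\frac{\lambda p}{\rho}y$\\
2b, 3b & $q\le\rho$, \ $\frac1\rho-1\le r\le\frac1{\max\{p,q\}}-1$ & A & $0$ & $x+y$ & $\frac{x}{1-p}$\\
2c & $p<q\le\rho$, \ $r>\frac1q-1$ & A & $x-(\frac1q-1)y$ & $x+y$ & $x+\frac{\lambda p}{q}y$\\
3c & $q<p$, \ $r>\frac1p-1$ & B & $0$ & $\frac yp$ & $x+y$\\
\bottomrule
\end{tabular}
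\caption{Theorem \ref{thm:main} written out for $p\neq q$. On the boundary $r=q/\rho-1$ of the fourth row, (A) and (B) give the same values.}\label{tab}
\end{table}

\begin{remark}
Substituting a row of Table \ref{tab} into items 1--3 gives the rates and support boundaries stated in \cite{BJ}. For example, in the last row $m=p$, so the short class pauses on $J$. It arrives at rate $\mu_2\gamma^{(2)}$ on
\[
\Big[-\tfrac{1-p}{p}(x+y),\ 0\Big]\cup\Big[\tfrac yp,\ x+y\Big].
\]
The long class arrives at rate $\mu_2\gamma^{(1)}$ on $[-(\frac1q-\frac1p)y,\ \frac yp]$. This is the disconnected support found in \cite{BJ}. More generally, the short class can arrive during $J$ only at rate $\mu(p-\rho)^+$. The two overlap thresholds of \cite{BJ}, which are $\mu_1\gamma^{(1)}>\mu_2\gamma^{(2)}$ in HDS and $\mu_1<\mu_2\gamma^{(2)}$ in HAS, are both the condition $\rho<p$.
\end{remark}

\subsection{Equal Preferences: $\gamma^{(1)}=\gamma^{(2)}=\gamma$}

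The only new possibility is that the two iso-cost lines coincide.

\begin{theorem}[\cite{BJ}]\label{thm:eq}
Let $p=q=\gamma$, and in HDS let $\mu_1>\mu_2$.
\begin{itemize}
\item[\textup{\textbf{1.}}] If $h>x+y$, there is exactly one EAP. It is given by the formulas in \textup{(A)} and items 1--3 of Theorem \ref{thm:main}.
\item[\textup{\textbf{2.}}] If $h\le x+y$, the EAPs form a non-empty convex set. They are exactly the absolutely continuous profiles with the prescribed masses that satisfy two conditions. The total arrival rate is $\mu\gamma$ on $[-\frac{1-\gamma}{\gamma}(x+y),\,x+y]$ and zero elsewhere. The long class arrives at rate at most $\mu m$, and not before $\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
If $T_L<T_S$, then $J$ is empty and $y=0$. So $T_L\ge T_S$. Put $\kappa=1/\gamma$ in HDS and $\kappa=1$ in HAS. Then $J=[(1-\kappa)T_L,\,T_L]$. Also $n=m$, $m\kappa<1$ and $h=y/(m\kappa)$.

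Suppose $T_L>T_S$. The derivation of the formulas in (A) and of items 1--3 used only $T_L\ge T_S$ and $\ell_S\ne\ell_L$. So there is at most one such EAP, and it has the stated form. By \eqref{eq:y} and \eqref{eq:x},
\[
y\ge m\kappa T_L,\qquad x<(1-m\kappa)T_L .
\]
Hence $x/y<1/(m\kappa)-1$, which says $h>x+y$. Conversely, fix $T_L$ and vary $T_S\in(0,T_L)$. The masses vary continuously. As $T_S\downarrow0$ we have $x\to0$, and as $T_S\uparrow T_L$ both bounds become equalities in the limit. By scaling, all positive masses with $h>x+y$ occur.

Suppose $T_L=T_S$. Then $\ell_L\le g$, so the bound \eqref{eq:env} in Appendix \ref{app:sol} forces $u=g$. With $u=g$, conditions (R1) and (R2) say exactly that $0\le Y'\le m$ on $J$ and $Y'=0$ elsewhere. As $\varphi=\id$ on $J$, Lemma \ref{lem:red} gives $F^{(L)}=\mu Y$ and $(F^{(S)}+F^{(L)})(t)=\mu g(\min\{t,T_S\})$ in both networks. Thus $T_S=x+y$, and these are the profiles in item 2. They form a convex set, which is non-empty exactly when $y\le m|J|=m\kappa(x+y)$, that is, when $h\le x+y$.
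\end{proof}

\section{Conclusion}\label{sec:concl}

HDS and HAS reduce to the same capped queue, with different values of $\rho$ and $\sigma$. The long class enters the shared queue on the interval where its iso-cost line lies above a convex barrier. For unequal preferences, the twelve regimes of \cite{BJ} come from the minima and maxima in the resulting formulas. The argument uses the linear costs and the presence of only one long class. We have not addressed larger networks.

\appendix
\section{Proofs of Lemmas in Section \ref{sec:main}}\label{app}

\subsection{Proof of Lemma \ref{lem:red}}\label{app:red}

\noindent\textbf{The short class:} Let the two classes enter the shared queue with profiles $\mu X=F^{(S)}$ and $\mu Y$. We claim that the following are equivalent for a function $u$:
\begin{itemize}
\item[(i)] $u=\R(X+Y,\id)$, and $u\ge\ell_S$ with equality on $\Supp(X)$;
\item[(ii)] $u=\R(Y,g)$, and $X(t)=(u-Y)(\min\{t,T_S\})$ for all $t$.
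\end{itemize}
Statement (i) says that $u$ is the departure map of the shared queue and that (E$_S$) holds. Put $I=u-X-Y$.

Assume (i). Then $u\ge g$, and both $X$ and $I$ are cumulative and locally constant on $\{u>g\}$. Lemma \ref{lem:sk} gives $u=\R(Y,g)$. Before $T_S$ we have $u(t)\ge\ell_S(t)>t$, so $I=0$. After $T_S$ we have $u(t)\ge t>\ell_S(t)$, so $X$ is constant. This proves (ii).

Assume (ii). The function $u-Y=X+I$ vanishes as long as $\ell_S\le0$, and it increases only where $u=g$. Its increase before $T_S$ goes to $X$ and occurs where $u=\ell_S$. Its increase after $T_S$ goes to $I$ and occurs where $u(t)=t$. Lemma \ref{lem:sk} gives (i).

\head{The long class in HDS:} Here $F^{(L)}=\mu Y$, and it remains to show that (E$_L$) is equivalent to (R2). Put $B=F^{(L)}/\nu=qY/\rho$. The input $A_2=u_*F^{(L)}$ of queue 2 satisfies $A_2\circ u=F^{(L)}$. Every point of $(0,u(t)]$ is $u(s)$ for some $s\le t$. Substituting in $\tau_2=\R(A_2/\nu,\id)$ therefore gives
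\[
v:=\tau^{(L)}=\tau_2\circ u=\R(B,u).
\]

Assume (E$_L$). Then $v\ge\max\{u,\ell_L\}$. Where this inequality is strict, both $v-B$ and $B$ are locally constant. So $v=\max\{u,\ell_L\}$ by \eqref{C}. On $\{u>\ell_L\}$ we have $B'=0$ by (E$_L$). On $\{u\le\ell_L\}$ we have $B'\le v'=q$, with equality on $\{u<\ell_L\}=\{v>u\}$. This is (R2).

Assume (R2). Then $\max\{u,\ell_L\}-B$ is cumulative and locally constant on $\{u<\ell_L\}$. Lemma \ref{lem:sk} gives $v=\max\{u,\ell_L\}$. Since $\Supp(Y)\subseteq\{u\le\ell_L\}$, condition (E$_L$) follows.

\head{The long class in HAS:} Write $F=F^{(L)}$. Since $\tau^{(L)}=u\circ\tau_1$, condition (E$_L$) reads
\begin{equation}\label{eq:EL}
\varphi\circ\tau_1\ge\id,\qquad\text{with equality on }\Supp(F).
\end{equation}
Also, $u(t)-\ell_L(t)$ has the same sign as $\varphi(t)-t$.

Assume \eqref{eq:EL}, and let $\mu Y=(\tau_1)_*F$ be the output of queue 1. Then $\mu\varphi_*Y=F$. Since $\tau_1\ge\id$, we have $\varphi(t)\le t$ for $Y$-almost every $t$. So $Y'=0$ on $\{u>\ell_L\}$. If $\varphi(t)<t$, then $\varphi(\tau_1(t))\ge t$ forces $\tau_1(t)>t$. The rest of (R2) now follows from \eqref{eq:queue}.

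Conversely, let $(u,Y)$ solve the capped queue and put $F=\mu\varphi_*Y$. We must show that queue 1 with input $F$ has output $\mu Y$, and that \eqref{eq:EL} holds. The equivalence of (i) and (ii) then identifies $u$ with $\tau_2$ and gives (E$_S$).

Since $u-Y$ is non-decreasing, the increments of $Y$ are at most $q$ times those of $\varphi$. Hence $F\circ\varphi=\mu Y$, and $F$ is Lipschitz. Put $Q=F-\mu Y$. By (R2), $\varphi(t)\le t$ for $Y$-almost every $t$, so $Q\ge0$. If $t>0$ and $Q(t)>0$, then $F(t)>F(\varphi(t))$. In that case $\varphi(t)<t$, and so $Y'(t)=\rho$.

Now let $f(t)=t^++Q(t)/\nu\ge t$. We have just seen that the cumulative function $f(t)-F(t)/\nu=t^+-Y(t)/\rho$ is locally constant on $\{f>\id\}$. Lemma \ref{lem:sk} gives $f=\tau_1$. So $Q$ is the length of queue 1, and its output is $F-Q=\mu Y$.

Suppose that $t=\tau_1(s)$ satisfies $\varphi(t)<s$. Choose $t'>t$ with $\varphi(t')<s$. Since $t\ge s^+$, on $(t,t')$ we have $\varphi<\id$ and hence $Y'=\rho$. Using \eqref{eq:queue},
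\[
F(s)\ge F(\varphi(t'))=\mu Y(t')>\mu Y(\tau_1(s))=F(s),
\]
which is impossible. Thus $\varphi\circ\tau_1\ge\id$. The map $\varphi\circ\tau_1$ carries the compactly supported measure $F$ to itself, so $\int(\varphi\circ\tau_1-\id)\,dF=0$. The integrand is continuous and non-negative, so it vanishes on $\Supp(F)$. This proves \eqref{eq:EL}. \qed

\subsection{Proof of Lemma \ref{lem:sol}}\label{app:sol}

Let $(u,Y)$ be a solution. By (R1), $u'\ge Y'$, with equality on $\{u>g\}$. So by (R2), $u'=0$ wherever $u>\max\{g,\ell_L\}$. Also $u=g$ up to time $\sigma$, because $Y$ vanishes there. Hence \eqref{C} gives
\begin{equation}\label{eq:env}
g\le u\le\max\{g,\ell_L\}.
\end{equation}
This step does not need $\ell_S\ne\ell_L$. It follows that $u=g$ and $Y'=0$ outside $J$. If $J$ is empty, this leaves only $(u,Y)=(g,0)$, which is a solution. So let $J=[a,b]$. By continuity, $u(a)=g(a)$ and $Y(a)=0$.

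Put $k(t)=g(a)+\rho(t-a)$. The function $\max\{g,k\}$ is convex, lies above $k$, and equals $k$ at $a$. Its slope after $a$ is therefore at least $\rho$. Let $\theta\in[a,b]$ be the largest time such that $k<\ell_L$ on $(a,\theta)$. Since $k(a)\le\ell_L(a)$, the case $\theta<b$ can occur only if $k(\theta)=\ell_L(\theta)$ and $\rho\ge q$. The formula for $Y$ in \eqref{eq:sol} thus says that $Y'=\rho$ on $(a,\theta)$ and $Y'=q$ on $(\theta,b)$.

\head{Uniqueness:} On $\{u>g\}$ we have $u'=Y'\le\rho$, so \eqref{C} gives $u\le\max\{g,k\}$ on $J$. Hence $u<\ell_L$ on $(a,\theta)$, and $Y'=\rho$ there. If $\theta<b$, then
\[
u(\theta)\ge u(a)+Y(\theta)=k(\theta)=\ell_L(\theta).
\]
After $\theta$ we have $u'\ge\rho\ge q$ wherever $u<\ell_L$, so \eqref{C} gives $u\ge\ell_L$. With \eqref{eq:env}, this shows that $u=\ell_L>g$ on $(\theta,b)$, and so $Y'=u'=q$ there. Thus $Y$ is as stated, and it determines $u$ through (R1).

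\head{Existence:} Define $(u,Y)$ as in the lemma. Then $u\ge g$, and $u$ is continuous because $g(a)+Y(b)\le\ell_L(b)=g(b)$. On $(a,\theta)$ we have $u=\max\{g,k\}<\ell_L$ and $u'\ge\rho=Y'$. On $(\theta,b)$ we have $u=\ell_L$ and $u'=Y'=q\le\rho$. At times after $\sigma$ and outside $J$ we have $u=g>\ell_L$ and $Y'=0$. So (R2) holds and $u-Y$ is cumulative. Finally, $u-Y=g(a)$ on $\{u>g\}$, and Lemma \ref{lem:sk} gives (R1). \qed

\end{document}
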